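# Read-only summaries under adaptive queries: an optimal attack and sharp bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embeddings, hash codes and holdout sets are computed once and consulted many times, often by users who choose each query after seeing earlier answers. With added noise, a summary of size about $\sqrt Q/\epsilon^2$ answers $Q$ such queries to accuracy $\epsilon$. Known attacks of matching order in $Q$ require a linear sketch or encrypted queries. We ask whether some other read-only summary can do better.

We show that it cannot, short of recording the data almost completely. If a summary carries $s$ nats about a random vector of dimension at least $Cs$, an explicit stochastic gradient attack forces a wrong answer within $2s^2+2$ similarity queries. The encoder and decoder may be nonlinear, randomized and computationally unbounded, and may share unlimited secret randomness.

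This determines two complexities up to absolute constants. Read-only inner product estimation in $\mathbb R^d$ takes $\Theta\big(d\log(1+\min\{\sqrt Q,d\}/(\epsilon^2d))\big)$ bits per vector. Stateless adaptive data analysis on a domain of size $D$ takes $\Theta(\min\{\sqrt Q,D\}/\epsilon^2)$ samples.

## 1. Introduction

Learning systems routinely answer questions from a summary of their data. A retrieval system keeps a short code for each vector, and a benchmark keeps a finite sample from a population. The classical guarantees assume that the questions are independent of the summary. This fails as soon as a user reacts to the answers.

The standard remedy is noise. For statistical queries, $\tilde O(\sqrt Q/\epsilon^2)$ samples then support $Q$ adaptive queries [DFH+15, BNS+16]. The same method protects sketches [HKM+20], and gives distance estimation with $\tilde O(\sqrt Q/\epsilon^2)$ space per point [CSW+23]. These mechanisms are *read-only*: answering a query does not change them, so they can be copied across servers without coordination.

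Much work has asked whether the factor $\sqrt Q$ is necessary. For *linear* sketches, Hardt and Woodruff [HW13] gave a polynomial attack. Ahmadian, Cohen and Stemmer [ACS25] gave a nearly quadratic attack on the optimal estimator, and Cohen and Stemmer [CS26] gave one against every estimator. For statistical queries, the lower bounds on samples [HU14, SU15] and on space [DSWZ23] encrypt the queries. They therefore need cryptographic assumptions or a very large domain.

For arbitrary encodings of vectors, Cherapanamjeri and Nelson [CN20] showed that $\Omega(d)$ bits per point are needed, but their argument uses exponentially many queries. To our knowledge, no lower bound growing polynomially in $Q$ was known for such encodings. This matters because quantizers, hash codes and learned embeddings are not linear.

Three questions remain:

1. Can a nonlinear read-only code of $s$ bits survive many more than $s^2$ adaptive queries?
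2. What is the exact trade-off between size, accuracy, dimension and number of queries?
3. On small domains, private multiplicative weights [HR10] beats $\sqrt Q$ by remembering past queries. Is remembering necessary?

We answer all three with one attack, which applies to any summary of bounded mutual information with the data. The answers to the first and third questions are no and yes. The trade-off is given in Section 2.

### 1.1. Formalizing "read-only": summaries and responders

Logarithms are natural, and $\gamma$ denotes the standard Gaussian measure. All random variables take values in standard Borel spaces.

**Definition 1.1.** A *summary* of random data $X$ is a random variable $M$ jointly distributed with $X$. A *stateless responder* answers each query with fresh coins, from a distribution that depends only on $M$ and that query. An *adversary* knows $X$, has coins independent of $(X,M)$, and sees the answers but not $M$.

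We measure a summary by its mutual information $I(X;M)$. If $M$ consists of $S$ stored bits and a secret seed independent of $X$, then $I(X;M)\le S$, however long the seed is.

**Definition 1.2.** For $X,y\in\{\pm1\}^n$ let $\rho(y)=\langle X,y\rangle/n$. In the *gap problem*, the responder answers $y$ with a sign. The answer is *wrong* if it is $-1$ while $\rho(y)\ge0.004$, or $+1$ while $\rho(y)\le0.001$.

An estimate of $\rho(y)$ with error at most $10^{-3}$, thresholded at $0.0025$, is never wrong.

### 1.2. The attack and its parameters

Fix an integer $s\ge100$, and set $\omega=1/100$ and $\eta=1/(4\sqrt s)$. Let $X$ be uniform on $\{\pm1\}^n$. The adversary draws $z,u\sim\gamma$ and sets $x_i=X_i|z_i|$, so that $x\sim\gamma$. It also draws a Poisson clock of rate $s$ on $[0,1]$, with counting function $k(t)$. Define

$$\sigma_t=(1-\eta^2)^{k(t)/2},\qquad \theta_t=\omega\Big(1-\int_0^t\sigma_r\,dr\Big),\qquad c_t=x\sin\theta_t+u\cos\theta_t+\xi_t .$$

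The correction $\xi_t$ starts at zero and changes only when the clock rings. At a ring time $t$, the adversary does the following.

1. It draws $g_1,\dots,g_s\sim\gamma$.
2. It asks the queries $\operatorname{sign}(c_{t-}+\sigma_{t-}g_i)$ and receives answers $b_i\in\{\pm1\}$.
3. It sets

$$\xi_t=\xi_{t-}+\eta\,\sigma_{t-}W,\qquad W=\frac1{\sqrt s}\sum_{i=1}^sb_ig_i. \tag{1.1}$$

The first query of the attack is $\operatorname{sign}(c_0+g)$ and the last is $\operatorname{sign}(c_1+\sigma_1g')$, for fresh $g,g'\sim\gamma$. If $k(1)>2s$, the adversary gives up after the first query. It inserts dummy queries so that the total is exactly $2s^2+2$.

Thus the center $c_t$ rotates slowly away from $x$, while (1.1) performs stochastic gradient ascent on the responder's mean answer.

### 1.3. Main results

**Theorem 1.3.** *There is an absolute integer $C_0$ with the following property. Let $s\ge100$ and $n\ge C_0s$, let $X$ be uniform on $\{\pm1\}^n$, and let $I(X;M)\le s$. Against every stateless responder, the attack satisfies*

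$$\mathbb P(\text{first answer is wrong})+\mathbb P(\text{last answer is wrong})\ge0.9. \tag{1.2}$$

The first query is non-adaptive. So a responder that is reliable on non-adaptive queries is usually wrong on the last one. The attack uses $O(ns^2)$ arithmetic operations and needs no knowledge of the responder.

The gap in Definition 1.2 is a small constant. Our second result shows that the quadratic limit persists for every constant approximation factor, in higher dimension. Call an answer $a$ to a query $q\in\mathbb R^d$ *wrong* unless $\|q-x\|\le a\le B\|q-x\|$.

**Theorem 1.4.** *There is an absolute constant $C$ with the following property. Let $B\ge1$, let $s\ge1+\log B$ be an integer, and let $d\ge CB^2s^2$. Let $x\sim\gamma$ in $\mathbb R^d$ and $I(x;M)\le s$. An explicit attack with at most $CB^2s^2$ queries satisfies (1.2) against every stateless responder.*

### 1.4. Discussion of the theorems

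Let $p_t$ be the mean answer to a query drawn around $c_t$, and let $v_t$ be its rescaled gradient. The responder has about $s$ nats of information on the direction of rotation. The rotation should therefore lower $p_t$ at rate at most of order $\omega\sqrt s\,\|v_t\|$. The gradient steps raise it at rate about $s\|v_t\|^2/8$. Heuristically,

$$\dot p_t\ \ge\ \tfrac18 s\|v_t\|^2-O(\omega)\sqrt s\,\|v_t\|\ \ge\ -O(\omega^2).$$

A responder that is steep enough to notice the rotation also reveals how to compensate for it.

The difficulty is that each query contains $\xi_t$, which depends on as many as $2s^2$ earlier answers. A stateless responder could use the adversary's iterate as external memory. We show that the information stored there is $O(s)$ plus a multiple of the adversary's own progress, and this closes the inequality.

Signed sums of Gaussian probes are a standard gradient estimate [NS17], and are used against linear sketches in [ACS25]. Revealing noise gradually while biasing it is in the spirit of [EMM20]. The attack in Theorem 1.4 walks within the accepted region, as does the boundary attack of [BRB18]. It uses Poisson auxiliary variables to obtain an exact Gibbs sampler, as in [ZD19].

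Our model is incomparable with that of [CS26]. Their responder may keep state, but sees only a linear sketch of the query. Ours sees the entire query and uses an arbitrary encoding, but has no state, not even a counter. We have not optimized constants, and we do not claim that the dimension or the dependence on $B$ in Theorem 1.4 is optimal.

## 2. Applications to two problems of adaptive estimation

Call a mechanism *$(\epsilon,Q)$-accurate* if, for all data and every adversary making $Q$ queries, each individual answer has error at most $\epsilon$ with probability at least $2/3$. Our lower bounds then also apply when all answers must be accurate at once. The proofs for this section are in Appendix B.

### 2.1. Inner products and distances

A read-only scheme encodes vectors $x_1,\dots,x_N$ from the unit ball of $\mathbb R^d$ into $S$ bits. A secret seed, independent of the data, is provided free of charge. Given $y$ in the unit ball, the scheme statelessly estimates each $\langle x_i,y\rangle$.

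**Theorem 2.1.** *Let $N\ge1$ and $\epsilon\le10^{-4}$, and let $d$ and $Q$ exceed an absolute constant. The least $S$ for which an $(\epsilon,Q)$-accurate read-only scheme exists is*

$$\Theta\left(Nd\,\log\Big(1+\frac{\min\{\sqrt Q,d\}}{\epsilon^2d}\Big)\right).$$

The cost per vector is of order $\sqrt Q/\epsilon^2$ while $\sqrt Q\le\epsilon^2d$. At $Q=d^2$ it reaches $d\log(1/\epsilon)$, the cost of storing the vector itself. The formula is that of Alon and Klartag [AK17] for preserving all inner products among $N$ points, with $\sqrt Q$ in place of $\log N$.

The lower bound also holds for distances. Append a coordinate so that the data lie on the unit sphere. Then a $(1\pm\epsilon)$-approximate distance determines the inner product within $6\epsilon$. Hence the space bound of [CSW+23] is optimal among read-only structures, up to logarithms, when $\sqrt Q\le\epsilon^2d$.

Occasional writes give only a limited improvement.

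**Corollary 2.2.** *Suppose the scheme may rewrite its $S$ bits during at most $w$ of the queries. Then the lower bound of Theorem 2.1 holds with $Q$ replaced by $\lfloor Q/(10w+10)\rfloor$, provided this exceeds an absolute constant.*

### 2.2. Statistical queries

A mechanism holds $m$ independent samples from an unknown distribution $\mu$ on a domain of size $D$, together with a secret seed. A query is a function $\phi$ from the domain to $[-1,1]$, and its true value is $\mathbb E_\mu\phi$.

**Theorem 2.3.** *Let $\epsilon\le10^{-3}$, and let $D$ and $Q$ exceed an absolute constant. The least $m$ for which an $(\epsilon,Q)$-accurate stateless mechanism exists is*

$$\Theta\big(\min\{\sqrt Q,D\}/\epsilon^2\big).$$

So the best stateless mechanism, up to constants, either learns $\mu$ in total variation or adds Gaussian noise to empirical means. The lower bound is unconditional, and it reaches $\sqrt Q/\epsilon^2$ on a domain of size $O(\sqrt Q)$.

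Dwork, Naor and Vadhan [DNV12] proved a quadratic limit for stateless *differentially private* mechanisms. Theorem 2.3 assumes only accuracy. Gribelyuk et al. [GLL+26] recently gave an improved mechanism for statistical queries, which yields norm sketches with $\tilde O(\sqrt Q/\epsilon+1/\epsilon^2)$ rows. By Theorem 2.3, any improvement on $\sqrt Q/\epsilon^2$ samples over large domains requires state.

## 3. An integral inequality for the mean answer

In Sections 3 and 4 we analyze the process that never gives up, and we account for the event $k(1)>2s$ at the end. Let $G_M(q)\in[-1,1]$ be the mean answer to $\operatorname{sign}(q)$. With $g\sim\gamma$, set

$$p_t=\mathbb E_g\,G_M(c_t+\sigma_tg),\qquad v_t=\mathbb E_g\big[G_M(c_t+\sigma_tg)\,g\big],\qquad \mathcal E=s\int_0^1\mathbb E\|v_t\|^2\,dt .$$

Bessel's inequality gives $\|v_t\|\le1$.

Let $W_j$ be the vector in (1.1) at the $j$-th ring. Let $\mathbf P$ be the law of

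$$(\text{clock},\,M,\,x,\,u,\,W_1,\dots,W_{k(1)}).$$

Let $\mathbf P_0$ be the law under which $(\text{clock},M)$ has the same distribution and, given this pair, all remaining vectors are independent standard Gaussians. Both $c_t$ and $v_t$ are functions of this tuple, so they are defined under either law. Put $\mathcal K=\mathrm{KL}(\mathbf P\|\mathbf P_0)$.

**Proposition 3.1.** *If $I(X;M)\le s$, then*

$$\mathbb Ep_1\ge\mathbb Ep_0+\mathcal E/10-0.03\qquad\text{and}\qquad\mathcal K\le13s .$$

Let $a_t=x\sin\theta_t+u\cos\theta_t$ and $a_t'=x\cos\theta_t-u\sin\theta_t$. The gradient of $c\mapsto\mathbb E_gG_M(c+\sigma_tg)$ at $c_t$ is $v_t/\sigma_t$. Between rings, $\dot c_t=-\omega\sigma_ta_t'$. Hence

$$p_1-p_0=\sum_{\text{rings }t}(p_t-p_{t-})-\omega\int_0^1\langle v_t,a_t'\rangle\,dt. \tag{3.1}$$

We bound the jumps first, then $\mathcal K$, and then the integral. Since $\|v_{t-}\|^2$ is bounded and predictable, the compensation formula for the Poisson clock gives

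$$\mathbb E\sum_{\text{rings }t}\|v_{t-}\|^2=\mathcal E. \tag{3.2}$$

### 3.1. Controlling a gradient step

The next two lemmas concern a fixed measurable $F:\mathbb R^n\to[-1,1]$. Let $(g_i,b_i)_{i\le s}$ be independent, with $g_i\sim\gamma$, $b_i\in\{\pm1\}$ and $\mathbb E[b_i\mid g_i]=F(g_i)$. Define $W$ by (1.1) and put $v=\mathbb E[F(g)g]$.

By the symmetry of $\gamma$, the vector $b_ig_i$ has density $1+f$ with respect to $\gamma$, where

$$f(g)=\tfrac12\big(F(g)-F(-g)\big).$$

In particular, $|f|\le1$ and $b_ig_i$ has mean $v$.

**Lemma 3.2.** *For an independent $g\sim\gamma$,*

$$\mathbb E\,F\big(\eta W+\sqrt{1-\eta^2}\,g\big)-\mathbb E\,F(g)\ge\tfrac18\big(\|v\|^2-\eta^4\big).$$

*Proof.* Let $\alpha=\eta/\sqrt s=1/(4s)$ and $Z=\alpha\sum_ig_i+\sqrt{1-\eta^2}\,g$. Then $Z\sim\gamma$, and its covariance with each $g_i$ is $\alpha I$. The first expectation in the lemma equals

$$\mathbb E\Big[F(Z)\prod_{i\le s}\big(1+f(g_i)\big)\Big]=\sum_{j=0}^s\binom sjA_j,\qquad A_j=\mathbb E\Big[F(Z)\prod_{i\le j}f(g_i)\Big].$$

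We have $A_0=\mathbb EF(g)$.

Let $F_\ell$ be the degree-$\ell$ Hermite component of $F$. Then $f=\sum_{\ell\text{ odd}}F_\ell$ and $\|F_1\|_2=\|v\|$. Let $U_r$ be the Gaussian noise operator, which multiplies $F_\ell$ by $r^\ell$. The term $j=1$ is

$$sA_1=s\langle F,U_\alpha f\rangle=s\sum_{\ell\text{ odd}}\alpha^\ell\|F_\ell\|_2^2\ge\tfrac14\|v\|^2 .$$

For $2\le j\le s$, set $r=\alpha\sqrt j\le\eta$. Let $Z_i=rg_i+\sqrt{1-r^2}\,g_i'$ with fresh $g_i'\sim\gamma$. Comparing covariances shows that replacing $Z$ by $j^{-1/2}\sum_{i\le j}Z_i$ preserves the law of $(Z,g_1,\dots,g_j)$. Condition on the independent vectors $Z_i$ and use $|F|\le1$ to get

$$|A_j|\le\|U_rf\|_2^{\,j}\le\big(r^2\|v\|^2+r^6\big)^{j/2}\le(r\lambda)^j,\qquad \lambda^2:=\|v\|^2+\eta^4\le2 .$$

Since $j!\ge j^{j/2}$, we have $\binom sjr^j\le(s\alpha)^j=4^{-j}$. The terms with $j\ge2$ therefore sum in absolute value to at most

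$$\sum_{j\ge2}(\lambda/4)^j\le\lambda^2/8 .$$

Subtracting this from $\|v\|^2/4$ proves the lemma. ∎

At a ring time $t$, apply the lemma conditionally to $F(g)=G_M(c_{t-}+\sigma_{t-}g)$. Its left side is the conditional mean of $p_t-p_{t-}$, because $\sigma_t=\sqrt{1-\eta^2}\,\sigma_{t-}$. By (3.2),

$$\mathbb E\sum_{\text{rings }t}(p_t-p_{t-})\ge\frac{\mathcal E}8-\frac1{2048s}. \tag{3.3}$$

### 3.2. Controlling the stored information

The $s$ answers in a batch can carry $s$ bits. The next lemma shows that their signed sum retains at most one bit beyond the contribution of its mean.

**Lemma 3.3.** $\mathrm{KL}(\mathrm{Law}(W)\|\gamma)\le\frac s2\|v\|^2+\log2$.

*Proof.* Write $\Delta(V)=\mathrm{KL}(\mathrm{Law}(V)\|\gamma)$. In terms of differential entropy,

$$\Delta(V)=-h(V)+\tfrac n2\log2\pi+\tfrac12\mathbb E\|V\|^2 .$$

It follows that $\Delta(V)=\Delta(V-\mathbb EV)+\frac12\|\mathbb EV\|^2$.

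Let $V=b_1g_1$. The entropy power inequality (A.3) gives $h(W)\ge h(V)$, and $W$ and $V$ have the same covariance. Hence

$$\Delta(W-\mathbb EW)\le\Delta(V-\mathbb EV)\le\Delta(V)\le\log2,$$

where the last step uses $1+f\le2$. Finally, $\mathbb EW=\sqrt s\,v$. ∎

Since $z$ is independent of $(X,M)$, we have $I(x;M)=I(X;M)\le s$. Now condition on the clock, $M$, $x$, $u$ and $W_1,\dots,W_{j-1}$. Because the responder is stateless, $W_j$ then has the law considered in Lemma 3.3. The chain rule for relative entropy and (3.2) give

$$\mathcal K\le s+\tfrac s2\mathcal E+s\log2\le s\big(2+\mathcal E/2\big). \tag{3.4}$$

### 3.3. Controlling the rotation

**Lemma 3.4.** $\displaystyle\int_0^1\mathbb E\langle v_t,a_t'\rangle\,dt\le\mathcal E+2$.

*Proof.* Fix $t$ and work under $\mathbf P_0$, conditionally on the clock and $M$. The angle $\theta_t$ is then deterministic. Thus $a_t'$ is a standard Gaussian, independent of $a_t$ and of all the $W_j$. These determine $v_t$, so

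$$\mathbb E_{\mathbf P_0}\exp\Big(s\langle v_t,a_t'\rangle-\tfrac{s^2}2\|v_t\|^2\Big)=1 .$$

By (A.1), under $\mathbf P$,

$$\mathbb E\langle v_t,a_t'\rangle\le\tfrac s2\,\mathbb E\|v_t\|^2+\mathcal K/s .$$

Integrate over $t$ and apply (3.4). ∎

### 3.4. Proof of Proposition 3.1

Substituting (3.3) and Lemma 3.4 into (3.1) gives

$$\mathbb Ep_1-\mathbb Ep_0\ge\frac{\mathcal E}8-\frac1{2048s}-\frac{\mathcal E+2}{100}\ge\frac{\mathcal E}{10}-0.03 .$$

Since $|p_t|\le1$, this forces $\mathcal E\le21$. Then (3.4) gives $\mathcal K\le13s$. ∎

## 4. Forcing a wrong answer

*Proof of Theorem 1.3.* Let $y,y'$ be the first and last queries, and let $b,b'$ be their answers. These answers have means $\mathbb Ep_0$ and $\mathbb Ep_1$. Proposition 3.1 gives

$$\mathbb P(b=-1)+\mathbb P(b'=+1)=1+\tfrac12(\mathbb Ep_1-\mathbb Ep_0)\ge0.985. \tag{4.1}$$

It remains to locate the two queries.

The coordinates of $(x,c_0+g)$ are independent centered Gaussian pairs with correlation $\sin\omega/\sqrt2$. By (A.4), $\rho(y)$ is an average of $n$ independent signs with mean at least $0.0044$. For large $C_0$, Hoeffding's inequality gives $\mathbb P(\rho(y)<0.004)\le0.01$.

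By Chebyshev's inequality, $\mathbb P(k(1)>2s)\le1/s\le0.01$. On the event $k(1)\le2s$ we have $\sigma_t\ge1-2s\eta^2=7/8$ for all $t$. On this event, therefore, $0\le\theta_1\le\omega/8$.

Adjoin the independent vector $g'$ to both $\mathbf P$ and $\mathbf P_0$, which leaves $\mathcal K$ unchanged. Under $\mathbf P_0$, given the clock, $\xi_1\sim\mathcal N(0,(1-\sigma_1^2)I)$ is independent of $(x,u,g')$. So the coordinates of $(x,c_1+\sigma_1g')$ are independent centered Gaussian pairs with correlation $\sin\theta_1/\sqrt2$. This is less than $0.0009$ when $k(1)\le2s$.

Let $A=\{k(1)\le2s,\ \rho(y')>0.001\}$, where $X=\operatorname{sign}(x)$ under either law. By (A.4) and Hoeffding's inequality, $\mathbf P_0(A)\le\exp(-10^{-8}n/2)$. By (A.2), for large $C_0$,

$$\mathbf P(A)\le\frac{13s+\log2}{10^{-8}n/2}\le0.01 .$$

Removing these three exceptional events from (4.1) leaves at least $0.955$. ∎

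## 5. A large approximation factor does not remove the quadratic limit

We now prove Theorem 1.4. Set

$$\beta=100s,\qquad\sigma=\frac1{10B},\qquad T=\lceil6\beta/\sigma^2\rceil .$$

Say that a query is *accepted* if its answer is less than $\sqrt d/4$. Let $F_M(q)\in[0,1]$ be the probability of acceptance, and let $p_M(y)=\mathbb E_gF_M(y+\sigma g)$.

The adversary starts from $Y_0=x$. In each round $t=0,\dots,T-1$, it draws $L\sim\mathrm{Poisson}(\beta)$ and $g_0,\dots,g_L\sim\gamma$. It asks $q_i=Y_t+\sigma g_i$ for $1\le i\le L$. If $J$ of these queries are accepted, it sets

$$Y_{t+1}=\frac1{J+\sigma^2}\sum_{i\text{ accepted}}q_i+\sqrt h\,g_0,\qquad h=\frac{\sigma^2}{J+\sigma^2}. \tag{5.1}$$

Its first query is $Y_0+\sigma g$ and its last is $Y_T+\sigma g'$. It gives up if $L>2\beta$ in some round, and it pads to $2\beta T+2=O(B^2s^2)$ queries. As before, we analyze the process that never gives up.

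**Lemma 5.1.** $\mathbb E\,p_M(Y_T)\ge\mathbb E\,p_M(Y_0)-0.01$.

*Proof.* Given $M$, the process $(Y_t)$ is a Markov chain whose kernel does not depend on $x$. We first show that $\pi(dy)\propto e^{\beta p_M(y)}\gamma(dy)$ is stationary.

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. Given the current point $y$, the accepted queries form a Poisson process with intensity $\beta F_M(q)\varphi_\sigma(q-y)$ and total mass $\beta p_M(y)$. If $y\sim\pi$, the joint density of $y$ and the accepted queries is proportional to

$$\varphi_1(y)\,e^{\beta p_M(y)}\cdot e^{-\beta p_M(y)}\frac{\beta^J}{J!}\prod_{i\le J}F_M(q_i)\varphi_\sigma(q_i-y).$$

The exponentials cancel. Given the accepted queries, $y$ therefore has density proportional to $\varphi_1(y)\prod_i\varphi_\sigma(q_i-y)$. This is the law sampled in (5.1), which proves stationarity.

Let $\nu_t$ be the law of $Y_t$ given $M$. Data processing gives $\mathrm{KL}(\nu_T\|\pi)\le\mathrm{KL}(\nu_0\|\pi)$, that is,

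$$\mathrm{KL}(\nu_T\|\gamma)-\beta\,\mathbb E_{\nu_T}p_M\le\mathrm{KL}(\nu_0\|\gamma)-\beta\,\mathbb E_{\nu_0}p_M .$$

Drop the first term, which is non-negative, and average over $M$. The lemma follows because $\mathbb E\,\mathrm{KL}(\nu_0\|\gamma)=I(x;M)\le s$. ∎

**Lemma 5.2.** *Let $e=x/\|x\|$ and $m_t=\langle Y_t,e\rangle$. With probability at least $0.99$, the adversary does not give up and $m_T\le\|x\|/4+6\beta/\sigma$.*

*Proof.* By Chernoff bounds, except with probability $4\exp(-\beta/3)$, a given round satisfies

$$L\le2\beta,\qquad\sum_{i=1}^L|\langle g_i,e\rangle|\le4\beta,\qquad|\langle g_0,e\rangle|\le\sqrt\beta .$$

Since $s\ge1+\log B$, we have $4T\exp(-\beta/3)\le0.01$. When these bounds hold, (5.1) gives

$$m_{t+1}=(1-h)m_t+\frac h\sigma\Big(\sum_{i\text{ accepted}}\langle g_i,e\rangle+\sqrt{J+\sigma^2}\,\langle g_0,e\rangle\Big)\le(1-h)m_t+h\,\frac{6\beta}\sigma .$$

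Moreover, $\sigma^2/(3\beta)\le h\le1$. So $(m_t-6\beta/\sigma)_+$ contracts by a factor at most $1-\sigma^2/(3\beta)$ in every round. After $T$ rounds it is at most $\exp(-2)\|x\|\le\|x\|/4$. ∎

*Proof of Theorem 1.4.* Take $C$ large enough that $\sqrt d\ge56\beta/\sigma$. With probability at least $0.99$ we have

$$\|x\|\ge\sqrt d/2,\qquad\|g\|\le2\sqrt d,\qquad\sigma\langle g',e\rangle\le\beta/\sigma .$$

Assume these bounds and the event of Lemma 5.2. The first query is within $2\sigma\sqrt d$ of $x$. A correct answer to it is at most $\sqrt d/5$, so the answer is wrong if the query is not accepted.

The last query has component at most $\|x\|/4+7\beta/\sigma\le\|x\|/2$ along $e$. Its distance from $x$ is thus at least $\sqrt d/4$, so the answer is wrong if the query is accepted.

By Lemma 5.1,

$$\mathbb P(\text{first is not accepted})+\mathbb P(\text{last is accepted})\ge0.99 .$$

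The exceptional events remove at most $0.02$ from each term. ∎

## Appendix A. Standard facts on entropy and Gaussian signs

For probability measures $P,P_0$, a $P$-integrable function $\psi$ and an event $A$,

$$\mathbb E_P\psi\le\mathrm{KL}(P\|P_0)+\log\mathbb E_{P_0}e^\psi, \tag{A.1}$$

$$P(A)\le\frac{\mathrm{KL}(P\|P_0)+\log2}{\log(1/P_0(A))}. \tag{A.2}$$

The first is the Donsker–Varadhan inequality. The second follows from data processing applied to $\mathbf 1_A$.

For i.i.d. random vectors $V_i$ with bounded density and finite variance, the entropy power inequality [CT06, Chapter 17] gives

$$h\Big(s^{-1/2}\sum_{i\le s}V_i\Big)\ge h(V_1). \tag{A.3}$$

For centered jointly Gaussian variables $Z,Z'$ with correlation $r$,

$$\mathbb E[\operatorname{sign}Z\operatorname{sign}Z']=\tfrac2\pi\arcsin r. \tag{A.4}$$

When $0\le r\le1$, this value lies between $2r/\pi$ and $r$.

## Appendix B. Proofs for Section 2

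For both lower bounds, set

$$s=\big\lfloor\min\{\sqrt Q/2,\ d/(2C_0)\}\big\rfloor,\qquad n=C_0s,$$

with $d=D$ in the case of Theorem 2.3. For large $d$ and $Q$, we have $s\ge100$, $2n\le d$ and $2s^2+2\le Q$. Both $s$ and $n$ are of order $\min\{\sqrt Q,d\}$.

### B.1. Proof of Theorem 2.3

*Lower bound.* Let $\lambda=1000\epsilon\le1$. For uniform $X\in\{\pm1\}^n$, define a distribution and a family of queries on $[n]\times\{\pm1\}$ by

$$\mu_X(i,a)=\frac{1+\lambda aX_i}{2n},\qquad\phi_y(i,a)=ay_i .$$

The true value of $\phi_y$ is $\lambda\rho(y)$. An $\epsilon$-accurate answer thus determines $\rho(y)$ within $10^{-3}$.

Let $M$ consist of the sample and the seed. The $\chi^2$-divergence of $\mu_X$ from the uniform distribution is $\lambda^2$, so $I(X;M)\le m\lambda^2$. If $m\lambda^2\le s$, Theorem 1.3 gives an answer that fails with probability at least $0.45$. Hence $m>s/\lambda^2$.

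*Upper bound.* The empirical distribution has expected $\ell_1$ error at most $\sqrt{D/m}$. So $O(D/\epsilon^2)$ samples suffice for all queries at once.

The other bound follows by the known information-theoretic argument [RZ16, FS18], which we include. Answer each query with its empirical mean plus $\mathcal N(0,\tau^2)$ noise, where $\tau=\epsilon/10$. Fix the adversary's coins. Let $\mathbf Z$ be the sample and $\Pi$ the transcript.

Changing one sample point moves each empirical mean by at most $2/m$. It therefore changes the law of $\Pi$ by at most $2Q/(m^2\tau^2)$ in relative entropy. Since the sample points are independent,

$$I(\mathbf Z;\Pi)\le\sum_iI(Z_i;\Pi\mid\mathbf Z_{-i})\le\frac{2Q}{m\tau^2}.$$

Each query is a function of $\Pi$. If $\mathbf Z$ and $\Pi$ were independent, its empirical mean would err by more than $\epsilon/2$ with probability at most $2e^{-m\epsilon^2/8}$. By (A.2), the actual probability is at most

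$$\frac{200Q/(m\epsilon^2)+\log2}{m\epsilon^2/8-\log2}.$$

This is below $0.1$ for $m=\lceil C\sqrt Q/\epsilon^2\rceil$ with $C$ large. The added noise exceeds $\epsilon/2$ in absolute value with probability at most $0.04$. This argument holds on any domain and for every $\epsilon\le1$. ∎

### B.2. Proof of Theorem 2.1

*Lower bound.* Let $\delta=10^{-4}$ and

$$K=\big\lfloor\min\{d/n,\ \delta^2/\epsilon^2\}\big\rfloor\ge1 .$$

Let $J$ be the largest integer with $\delta^J\ge\epsilon\sqrt K$. Then $J\ge1$.

Draw independent uniform strings $X^{i,\ell,j}\in\{\pm1\}^n$ for $1\le i\le N$, $1\le\ell\le K$ and $0\le j<J$. Let $x_i$ consist of $K$ blocks of length $n$, padded with zeros, where block $\ell$ is

$$\frac1{2\sqrt{Kn}}\sum_{j<J}\delta^jX^{i,\ell,j}.$$

Then $\|x_i\|\le1$.

List the $NKJ$ strings in order of increasing $j$. By the chain rule, some string $X=X^{i,\ell,j}$ has mutual information at most $S/(NKJ)$ with the stored bits, conditionally on the seed and all earlier strings. Let $M$ consist of the stored bits, the seed and those earlier strings. By independence, $I(X;M)\le S/(NKJ)$.

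Given $y\in\{\pm1\}^n$, query the unit vector that equals $y/\sqrt n$ on block $\ell$ and vanishes elsewhere. Multiply the $i$-th answer by $2\sqrt K\,\delta^{-j}$ and subtract the contributions of the levels $j'<j$. These contributions are determined by $M$ and $y$, and the adversary also knows them.

If the original answer has error at most $\epsilon$, the result differs from $\rho(y)$ by at most

$$2\sqrt K\,\delta^{-j}\epsilon+\frac\delta{1-\delta}\le2\delta+\frac\delta{1-\delta}<10^{-3}.$$

Thresholding gives a stateless responder for the gap problem, with summary $M$. If $S\le NKJs$, Theorem 1.3 shows that some answer of the scheme fails with probability at least $0.45$. An accurate scheme therefore has $S>NKJs$.

It remains to estimate $KJs$. Write $A=\min\{\sqrt Q,d\}/(\epsilon^2d)$.

- If $\delta^2/\epsilon^2\le d/n$, then $Ks=\Omega(s/\epsilon^2)=\Omega(dA)$, and $A\ge\log(1+A)$.
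- Otherwise $Ks=\Omega(d)$. By maximality of $J$, we have $\delta^{-2(J+1)}>1/(\epsilon^2K)\ge n/(\epsilon^2d)$. Together with $J\ge1$, this gives $J=\Omega(\log(1+A))$.

In both cases $KJs=\Omega(d\log(1+A))$.

*Upper bound.* Encode the vectors with independent randomness. In analyzing one of them, the other encodings can be regarded as part of the adversary. So we may take $N=1$.

Lift the data and the query to the unit vectors

$$\bar x=\big(x,\sqrt{1-\|x\|^2},0\big),\qquad\bar y=\big(y,0,\sqrt{1-\|y\|^2}\big).$$

Following [Cha02], put Gaussian vectors $g_1,\dots,g_m$ in the seed and store the bits $a_i=\operatorname{sign}\langle g_i,\bar x\rangle$. The pairs $(g_i,a_i)$ form an i.i.d. sample. By (A.4), the statistical query $(g,a)\mapsto a\operatorname{sign}\langle g,\bar y\rangle$ has true value $\frac2\pi\arcsin\langle x,y\rangle$.

Answer this query as in Section B.1, and apply the Lipschitz map $t\mapsto\sin(\pi t/2)$. This uses $O(\sqrt Q/\epsilon^2)$ bits, which is the required bound when $\sqrt Q\le\epsilon^2d$.

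If $\sqrt Q\ge d$, store instead the nearest point of an $\epsilon$-net, using $O(d\log(1/\epsilon))$ bits.

In the remaining case, set $r=\epsilon(d/\sqrt Q)^{1/2}\in(\epsilon,1)$. Store the nearest point $x_0$ of an $r$-net, and apply the first scheme to $(x-x_0)/r$ with accuracy $\epsilon/r$. The total number of bits is

$$O\big(d\log(1+2/r)+d\big)=O\big(d\log(1+A)\big).\qquad∎$$

### B.3. Proof of Corollary 2.2

Let $Q'=\lfloor Q/(10w+10)\rfloor$, and draw the data as in Section B.2 with parameter $Q'$. Suppose that $S\le NKJs$. That argument applies to any $S$-bit memory, however it was produced, as long as the seed is independent of the data.

Run $10w+10$ phases of $Q'$ queries. In each phase, use fresh coins to run the attack on the scheme whose memory is frozen at the start of that phase. The frozen scheme fails on some query of the phase with probability at least $0.45$. The real scheme agrees with it until its first write in that phase.

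There are at most $w$ writes in total, so some phase contains a write with probability less than $0.1$. In that phase, the real scheme fails on some query with probability more than $0.35>1/3$. ∎
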